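# A BANACH SPACE WITH A BOUNDED NONEXPANSIVE RETRACT HAVING INTERIOR POINTS IS HILBERTIAN OR ITS BIDUAL CONTAINS $\ell_\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for variational inequalities with accretive operators usually assume that the feasible set is a nonexpansive retract. We prove a dichotomy for arbitrary real Banach spaces $E$. If some bounded set with nonempty interior is a nonexpansive retract of $E$, then either $E$ is isomorphic to a Hilbert space or $E^{**}$ contains a copy of $\ell_\infty$. In particular, the first alternative holds whenever $E$ is reflexive or has finite cotype. No convexity or smoothness is required of the norm or of the set. As a consequence, in a smooth reflexive space that is not isomorphic to a Hilbert space, the accretive analogue of the Lions–Stampacchia theorem fails on every bounded convex body.

**Key Words and Phrases:** Nonexpansive retract, variational inequality, accretive operator, norm one projection, isomorphic characterization of Hilbert spaces.

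**2020 Mathematics Subject Classification:** 47H09, 46C15, 46B20, 47J20.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B_E$. A set $C\subset E$ is a nonexpansive retract of $E$ if some nonexpansive mapping $\Pi_C:E\to C$ fixes every point of $C$. We call $E$ Hilbertian if it is isomorphic to a Hilbert space. A space is said to contain $c_0$ or $\ell_\infty$ if it contains an isomorphic copy of it.

Suppose that $E$ is smooth, with normalized duality mapping $j$, and that $C$ is closed and convex. In 2006, Aoyama, Iiduka and Takahashi [2] studied the problem of finding $x^*\in C$ such that

$$\langle Bx^*,j(x-x^*)\rangle\ge0,\quad\forall x\in C,\tag{1.1}$$

where $B$ is accretive. In 2018, Ceng, Petruşel, Yao and Yao [7] treated the system

$$\begin{cases}\langle\rho B_1y^*+x^*-y^*,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\eta B_2x^*+y^*-x^*,j(x-y^*)\rangle\ge0,&\forall x\in C,\end{cases}\tag{1.2}$$

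together with fixed point and zero point constraints. Both papers assume that $C$ is the range of a sunny nonexpansive retraction.

In a Hilbert space this assumption always holds, and (1.1) is solvable for every Lipschitz, strongly monotone $B$ [16]. It is therefore natural to ask in which Banach spaces the assumption can hold for even one bounded set with nonempty interior.

In 1970, de Figueiredo and Karlovitz [9] showed that the unit ball of a strictly convex space of dimension at least three is a nonexpansive retract only in the Hilbert case. In 1974, Bruck [5] proved that a space of dimension at least three is a Hilbert space as soon as some bounded smooth convex body is a nonexpansive retract. Beauzamy and Maurey [3] studied the closely related optimal sets, and Davis and Enflo [8] studied the retracts of $\ell_p$. Hájek and Medina [12] characterized Hilbertian spaces by requiring all compact convex sets to be Lipschitz retracts.

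Bruck's conclusion fails in two ways for nonsmooth sets. The product of the two unit balls is a nonexpansive retract of $\ell_2\oplus_4\ell_2$, whose norm is only equivalent to a Hilbert norm. Also, truncation retracts $c_0$, $C(K)$ and $L_\infty$ nonexpansively onto their unit balls.

Our aim is to show that every example is of one of these two kinds: $E$ is Hilbertian or $E^{**}$ contains $\ell_\infty$. Theorem 3.1 proves this under a weaker, local and approximate hypothesis.

As in [5, 9], the proof starts by producing hyperplanes that are ranges of norm one projections, here acting on the bidual. Without smoothness there may be too few of them for the classical characterizations of ellipsoids to apply. We study long products of these projections instead. The products either satisfy quadratic estimates, which give an inner product, or generate a copy of $c_0$.

Some ingredients are borrowed. Our iterated limits are variants of spreading models and types [6, 14]. The telescoping identity in Lemma 2.8 is a two-sided form of the energy identity for the Kaczmarz algorithm [15]. The way in which the absence of $c_0$ is used in the last step is inspired by [10].

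## 2. Preliminaries

A closed subspace of finite codimension is called *cofinite*. A continuous seminorm $p$ is bounded below on a subspace if $p\ge\delta\|\cdot\|$ there for some $\delta>0$. We say that $p$ is

(a) *essential* if it is bounded below on some cofinite subspace;

(b) *singular* if it is bounded below on no infinite-dimensional subspace;

(c) *Hilbertian* if it satisfies the parallelogram law.

**Proposition 2.1.** ([4]) *If $\inf_k\|u_k\|>0$ and the sums of the $u_k$ over finite sets of indices are bounded, then the space contains $c_0$. A dual space that contains $c_0$ contains $\ell_\infty$.*

**Proposition 2.2.** ([1, 11, 13]) *Let $X$ be an infinite-dimensional Banach space.*

(i) (Mazur) *A sequence of unit vectors is basic with constant at most $2$, provided each term lies in a suitable cofinite subspace determined by the preceding terms.*

(ii) (Dvoretzky) *For every $m$ there are $z_1,\dots,z_m\in X$ with $\|z_i\|\ge1/2$ and $\|\sum t_iz_i\|\le\|t\|_2$ for all $t\in\mathbb R^m$.*

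(iii) (Local reflexivity) *Given a finite-dimensional $M\subset X^{**}$, $f\in X^*$ and $\varepsilon>0$, there is a linear $L:M\to X$ fixing $M\cap X$ such that $f(Ly)=y(f)$ and $|\,\|Ly\|-\|y\|\,|\le\varepsilon\|y\|$ for $y\in M$.*

(iv) *There are an ultrapower $X_{\mathcal U}$, a linear isometry $J:X^{**}\to X_{\mathcal U}$ and a norm one operator $\pi:X_{\mathcal U}\to X^{**}$ with $\pi J=I$.*

(v) (Grothendieck) *If a bounded set in $X$ is not relatively weakly compact, there are points $x_i$ in it and $y_j\in B_{X^*}$ such that the two iterated limits of $y_j(x_i)$ exist and differ.*

(vi) *If every separable closed subspace of $X$ is Hilbertian, then so is $X$.*

The next lemma is a standard argument, going back to Kato.

**Lemma 2.3.** *Let $p_1,p_2,\dots$ be continuous seminorms on an infinite-dimensional Banach space, no finite sum of which is essential. Then there is an infinite-dimensional closed subspace $Y$ such that, for all $k$ and $\varepsilon>0$, we have $p_k\le\varepsilon\|\cdot\|$ on a cofinite subspace of $Y$. Moreover, an essential finite sum of seminorms remains essential when its singular terms are deleted.*

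*Proof.* Choose a normalized basic sequence $(y_n)$ with constant at most $2$ and $p_k(y_n)\le2^{-n}$ for $k\le n$, and let $Y$ be its closed span. The coefficients of $y\in Y$ are bounded by $4\|y\|$, which gives the first assertion. If $p+p'$ is essential and $p$ is not, the first assertion applied to $p$ shows that $p'$ is bounded below on an infinite-dimensional subspace. $\square$

For the rest of this section, $U$ is a Banach space. For $f\in U^{**}$, in particular for $f\in U$, and $v,y\in U^*$, we write $f(y)$ for the pairing and $(f\otimes v)y=f(y)v$. An operator $A$ on $U^*$ is *elementary* if $\|A\|\le1$ and $I-A$ is a finite sum of operators $f\otimes v$ with $f\in U$.

Let $Q$ be an elementary projection. A *$Q$-pair* is an element $a=(f_a,v_a)\in U\times U^*$ such that

$$\|f_a\|,\|v_a\|\le2,\qquad f_a(v_a)=1,\qquad f_a\circ Q=f_a,\qquad Qv_a=v_a,$$

and $S_a:=Q-f_a\otimes v_a$ has norm at most one. Then $S_a$ is an elementary projection, $S_aQ=QS_a=S_a$ and $S_av_a=0$.

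For a $Q$-pair $h$ and $\theta>0$, the *star* $\mathcal G(h,\theta)$ is the set of all $Q$-pairs $a$ with

$$|f_a(v_h)|\ge\theta\quad\text{and}\quad|f_h(v_a)|\ge\theta.$$

A star $\mathcal G$ defines seminorms

$$p_{\mathcal G}(y)=\sup_{a\in\mathcal G}|f_a(y)|\quad(y\in U^*),\qquad q_{\mathcal G}(g)=\sup_{a\in\mathcal G}|g(v_a)|\quad(g\in U^{**}).$$

It is *active* if it contains pairs $(f_l,v_l)$, $l\ge1$, with $\inf_{k\ne l}\|f_k-f_l\|>0$ and $\inf_{k\ne l}\|v_k-v_l\|>0$.

Replacing $U$, $Q$, $(f,v)$ by $U^*$, $Q^*$, $(v,f)$ preserves pairs, stars and activity. We call this *transposition*.

**Lemma 2.4.** *Suppose that $U^*$ does not contain $c_0$. Let $Qx=x$, $\beta>0$, and let $\mathcal A$ be a set of $Q$-pairs with $|f_a(x)|\ge\beta$. Then $\mathcal A$ is covered by finitely many stars $\mathcal G(h,4^{-k})$ with $h\in\mathcal A$ and $k\ge1$.*

*Proof.* Otherwise, choose $a_k\in\mathcal A$ outside $\bigcup_{i<k}\mathcal G(a_i,4^{-k})$. After changing signs, $f_{a_k}(x)\ge\beta$. By Ramsey's theorem, there is an infinite set of indices on which either $|f_{a_k}(v_{a_i})|<4^{-k}$ whenever $i<k$, or $|f_{a_i}(v_{a_k})|<4^{-k}$ whenever $i<k$.

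Take finitely many of these indices and subtract the vectors $\frac\beta2v_{a_k}$ from $x$ one at a time. Use increasing order in the first case and decreasing order in the second. Just before the subtraction with index $k$, the current point $y$ satisfies $f_{a_k}(y)\ge\beta/2$. Hence $y-\frac\beta2v_{a_k}$ lies between $y$ and $S_{a_k}y$, and the norm does not increase. Proposition 2.1 gives a contradiction. $\square$

In Lemmas 2.5–2.8, $\mathcal G=\mathcal G(h,\theta)$ is an active star, $(f_l,v_l)$ is a sequence as in the definition, and $S_l=Q-f_l\otimes v_l$. Limits over its indices are taken along a fixed free ultrafilter. Let $v_0\in U^*$ and $f_0\in U^{**}$ be the weak$^*$ limits of $v_l$ and $f_l$. The operator $S_0=Q-f_0\otimes v_0$ is the pointwise weak$^*$ limit of $S_l$, so $\|S_0\|\le1$. Moreover,

$$Qv_0=v_0,\qquad f_0\circ Q=f_0,\qquad|f_0(v_h)|\ge\theta,\qquad|f_h(v_0)|\ge\theta.$$

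For $t\in\mathbb R^n$, put

$$N(t)=\max_{\pm}\ \lim_{l_{2n}}\cdots\lim_{l_1}\Big\|\sum_{k=1}^n\pm t_k(v_{l_{2k}}-v_{l_{2k-1}})\Big\|.$$

Define $N'$ in the same way from the $f_l$. These seminorms are nondecreasing in each $|t_k|$ and bounded by $4\|t\|_1$. Transposition interchanges them.

**Lemma 2.5.** (i) *There is $\gamma>0$ such that $\gamma\sum_k|t_kt'_k|\le N(t)N'(t')$ for all $n$ and all $t,t'\in\mathbb R^n$.*

(ii) *Apply finitely many operators successively to $y\in U^*$. Suppose that $n$ of the steps are marked and use $S_0$, while all other steps use elementary operators. Let $c_k$ be the value of $f_0$ at the point just before the $k$-th marked step. Then $N(c_1,\dots,c_n)\le4\|y\|$.*

*Proof.* (i) Put

$$\alpha=\lim_k\lim_lf_k(v_l),\qquad\beta=\lim_k\lim_lf_l(v_k),\qquad\gamma=\max\{|1-\alpha|,|1-\beta|\}.$$

With $g=f_l-f_l(v_k)f_k$, $w=v_l-f_k(v_l)v_k$ and $\lambda=f_k(v_l)f_l(v_k)$, we have

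$$(S_kS_lS_k)^m=S_k-(1+\lambda+\dots+\lambda^{m-1})\,g\otimes w.$$

If $\gamma=0$, it follows that $m\lim_k\lim_l\|f_l-f_k\|\,\|v_l-v_k\|\le2$ for every $m$. This contradicts activity, so $\gamma>0$.

Now take the limit $\lim_{l_{3n}}\cdots\lim_{l_1}$. The number $f_{l_i}(v_{l_j})$ tends to $\alpha$, $1$ or $\beta$ according as $j<i$, $j=i$ or $j>i$. Therefore

$$(f_{l_{3k}}-f_{l_{3k-1}})(v_{l_{3m-1}}-v_{l_{3m-2}})\to(\alpha-1)\delta_{km},$$

$$(f_{l_{3k-1}}-f_{l_{3k-2}})(v_{l_{3m}}-v_{l_{3m-1}})\to(\beta-1)\delta_{km}.$$

Pairing linear combinations of these differences, with suitable signs, proves (i).

(ii) Replace $S_0$ by $S_{l_k}$ at the $k$-th marked step. Write $o(1)$ for a vector whose norm vanishes under $\lim_{l_n}\cdots\lim_{l_1}$. We claim that, once $k$ marked steps have been made, the new point equals the old one plus

$$-\sum_{i\le k}c_i(v_{l_i}-v_0)+o(1).$$

Indeed, every operator used after the $i$-th marked step is now elementary, and is fixed while the limit in $l_i$ is taken. It therefore changes the weak$^*$ null vector $v_{l_i}-v_0$ by $o(1)$. Also, if $z$ is the old point before the $k$-th marked step, then $S_{l_k}z=S_0z-c_k(v_{l_k}-v_0)+o(1)$. The claim follows by induction.

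Both final points have norm at most $\|y\|$. Hence

$$\lim_{l_n}\cdots\lim_{l_1}\Big\|\sum_kc_k(v_{l_k}-v_0)\Big\|\le2\|y\|.$$

Each sum in the definition of $N(c)$ is a difference of two sums of this form. $\square$

Let $a\in\mathcal G$ and $y\in U^*$. Since $f_h(S_ay)=f_h(y)-f_a(y)f_h(v_a)$, some $y'\in\{y,S_ay\}$ satisfies $|f_h(y')|\ge\frac\theta2|f_a(y)|$. In the same way, some $y''\in\{y',S_hy'\}$ satisfies

$$|f_0(y'')|\ge\tfrac14\theta^2|f_a(y)|.\tag{2.1}$$

We call the passage from $y$ to $S_0y''$ a *round* with the pair $a$, and we mark its last step. Its result has the form

$$Qy-t_1v_a-t_2v_h-t_3v_0,\qquad|t_i|\le2\|y\|.\tag{2.2}$$

**Lemma 2.6.** *Let $a_k,b_k\in\mathcal G$ and $d_k=f_{a_k}-f_{b_k}$ for $1\le k\le n$. Suppose that $|d_k|\le2^{-k}$ at $v_h$, at $v_0$, and at $v_{a_i},v_{b_i}$ for all $i<k$. Then*

$$N(d_1(y),\dots,d_n(y))\le K_\theta\|y\|,\quad\forall y\in U^*,\qquad\text{where }K_\theta=32\theta^{-2}+24.$$

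*Proof.* Starting from $y$, perform $n$ rounds. By (2.2), the point $z$ reached before round $k$ satisfies

$$|d_k(z)|\ge|d_k(y)|-6(k-1)2^{-k}\|y\|.$$

In round $k$, use whichever of $a_k,b_k$ has the functional of larger modulus at $z$. By (2.1),

$$|d_k(y)|\le8\theta^{-2}|c_k|+6(k-1)2^{-k}\|y\|.$$

Now apply Lemma 2.5(ii) and $N\le4\|\cdot\|_1$. $\square$

**Lemma 2.7.** *Suppose that $U^*$ does not contain $c_0$, and let $\mathbf 1_n=(1,\dots,1)\in\mathbb R^n$. Then $N(\mathbf 1_n)\to\infty$, and $\{f_a:a\in\mathcal G\}$ is relatively weakly compact in $U$.*

*Proof.* Suppose that the nondecreasing sequence $N(\mathbf 1_n)$ is bounded. By Lemma 2.5(i), $N'$ dominates a fixed multiple of the $\ell_1$-norm. By the pigeonhole principle, choose successively $l_k\ne m_k$ so that, for $u_k=v_{l_k}-v_{m_k}$,

$$|g(u_k)|\le2^{-k}\quad\text{for all }g\in\{f_h,f_0\}\cup\{f_{l_i},f_{m_i}:i<k\}.$$

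The transpose of Lemma 2.6 gives $\sum_k|g(u_k)|\le C\|g\|$ for all $g\in U^{**}$. Since $\inf\|u_k\|>0$, this contradicts Proposition 2.1.

Suppose next that the second assertion fails. There are $a_i\in\mathcal G$ and $y_j\in B_{U^*}$ such that the iterated limits of $f_{a_i}(y_j)$ differ by some $2\delta>0$. Fix $n$. By Ramsey's theorem, we may assume that $f_{a_i}(v_{a_m})$ varies by at most $2^{-n}$ over $i<m$, and likewise over $i>m$. We may also assume that $f_{a_i}(v_h)$ and $f_{a_i}(v_0)$ vary by at most $2^{-n}$.

Choose $i_1<\dots<i_n$ large, then $j$ large, and then $i_{n+1}<\dots<i_{2n}$ larger still. The differences

$$d_k=f_{a_{i_k}}-f_{a_{i_{2n+1-k}}}$$

then satisfy $|d_k(y_j)|\ge\delta$. Each index used in an earlier difference is either below both indices of $d_k$ or above both. So Lemma 2.6 applies and gives $\delta N(\mathbf 1_n)\le K_\theta$ for every $n$, a contradiction. $\square$

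**Lemma 2.8.** *Suppose that $U$ is reflexive and that neither $p_{\mathcal G}$ nor $q_{\mathcal G}$ is singular. Then $q_{\mathcal G}$ is dominated by a continuous Hilbertian seminorm on $U$.*

*Proof.* We first show that $N$ and $N'$ dominate the $\ell_2$-norm. By Dvoretzky's theorem, there is $b>0$ such that, for every $m$, we can find $z_1,\dots,z_m\in U^*$ and $a_i\in\mathcal G$ with

$$\Big\|\sum t_iz_i\Big\|\le\|t\|_2,\qquad|f_{a_i}(z_i)|\ge b.$$

Fix $n$ and $0<\varepsilon\le2^{-n}$. Taking $m$ large, the finite Ramsey theorem gives an arbitrarily large set of indices with the following properties. The numbers $f_{a_i}(v_{a_j})$ and $f_{a_i}(z_j)$ each vary by at most $\varepsilon$ over $i<j$, and likewise over $i>j$. The numbers $f_{a_i}(v_h)$ and $f_{a_i}(v_0)$ each vary by at most $\varepsilon$. Since $\sum_jf_{a_i}(z_j)^2\le4$, a large enough set also has $|f_{a_i}(z_j)|\le2\varepsilon$ for $i\ne j$.

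Relabel this set, and apply Lemma 2.6 to $d_k=f_{a_{2k}}-f_{a_{2k-1}}$ and $y=\sum_{k\le n}t_kz_{2k}$. We have $|d_k(y)|\ge b|t_k|-4\varepsilon\|t\|_1$. Letting $\varepsilon\to0$ gives $bN(t)\le K_\theta\|t\|_2$. By transposition, $N'$ satisfies a similar bound. Lemma 2.5(i) now yields a constant $C$, independent of $n$, with

$$\|t\|_2\le CN(t),\qquad\|t\|_2\le CN'(t).\tag{2.3}$$

Let $A\subset\mathcal G$ be finite and nonempty. Concatenate the blocks $(0,h,0,a)$, $a\in A$, and repeat the result periodically to obtain a sequence $b_1,b_2,\dots$. For $y_0\in U^*$ and $g_0\in U$, put

$$y_k=S_{b_k}y_{k-1},\quad c_k=f_{b_k}(y_{k-1}),\qquad g_k=g_{k-1}\circ S_{b_k},\quad e_k=g_{k-1}(v_{b_k}).$$

By Lemma 2.5(ii) and (2.3), the $c_k$ with odd $k$ have $\ell_2$-norm at most $4C\|y_0\|$. For the remaining ones, direct computation gives

$$\begin{aligned}f_0(v_h)c_k&=(1-f_0(v_0))c_{k-1}-c_{k+1}&&(k\equiv2\bmod4),\\ f_h(v_{b_k})c_k&=-f_h(v_0)(c_{k-1}+c_{k+1})-c_{k+2}&&(k\equiv0\bmod4).\end{aligned}$$

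The coefficients on the left have modulus at least $\theta$. Together with the transposed argument, this gives a constant $K$, independent of $A$, such that

$$\|(c_k)\|_2\le K\|y_0\|,\qquad H_A(g_0):=\|(e_k)\|_2\le K\|g_0\|.$$

The seminorm $H_A$ is Hilbertian, since each $e_k$ is linear in $g_0$.

Take $y_0=v_a$ with $a\in A$. Since $S_b^2=Q-(2-f_b(v_b))f_b\otimes v_b$, we have

$$g_{k-1}(y_{k-1})-g_k(y_k)=(2-f_{b_k}(v_{b_k}))c_ke_k.$$

The points $y_k$ stay bounded in the finite-dimensional space $M$ spanned by the vectors $v_{b_k}$. Also, $e_k\to0$, and hence $\|g_k-g_{k-1}\|\to0$. By periodicity, $g_k\to0$ on $M$, and so $g_k(y_k)\to0$. Summing the last identity, we obtain

$$|g_0(v_a)|\le6\sum_k|c_ke_k|\le12K\,H_A(g_0).$$

The pointwise limit of $12K\,H_A$, along an ultrafilter refining the inclusion order on the sets $A$, is the required seminorm. $\square$

## 3. Main results

**Theorem 3.1.** *Let $E$ be a real Banach space and let $0<r\le R<1$. Suppose that for every $k>1$ there is a $k$-Lipschitz mapping $T:B_E\to RB_E$ such that $Tx=x$ for all $x\in rB_E$. Then either $E$ is isomorphic to a Hilbert space or $E^{**}$ contains $\ell_\infty$.*

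*In particular, this conclusion holds if some nonexpansive mapping $E\to E$ has bounded range and fixes every point of a nonempty open set.*

*Proof.* The second assertion follows from the first by translation and scaling. To prove the first, suppose that $E$ is not Hilbertian and that $E^{**}$ does not contain $\ell_\infty$.

Choose mappings $T_n$ as in the hypothesis, with $k=1+1/n$. Take a separable non-Hilbertian subspace and enlarge it, in countably many stages, to a separable closed subspace $X$ with $T_n(B_X)\subset X$ for all $n$. By Proposition 2.1, $X^{**}$ does not contain $c_0$.

In the notation of Proposition 2.2(iv), let $\widehat T$ be a pointwise weak$^*$ cluster point of the mappings $\pi(T_n)_{\mathcal U}J$. Then $\widehat T:B_{X^{**}}\to RB_{X^{**}}$ is nonexpansive and fixes $rB_{X^{**}}$ pointwise.

We apply Section 2 with $U=X^*$. For an elementary projection $Q$ on $X^{**}$, put $Z_Q=\{x\in X:Qx=x\}$. This subspace is cofinite, and the range of $Q$ is $Z_Q^{\perp\perp}$, which we identify with $Z_Q^{**}$. Set

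$$\Lambda=1+8/r,\qquad c=1/(\Lambda+2).$$

We reach a contradiction in six steps.

**Step 1.** We show that, for every elementary projection $Q$ and every unit vector $x_0\in Z_Q$, there is a $Q$-pair $a$ with $\|f_a\|=1$ and $f_a(x_0)\ge c$.

Write $Z=Z_Q$, $W=Z^{**}$ and $T=Q\widehat T|_{B_W}$. Take $\xi\in W^*$ with $\|\xi\|=\xi(x_0)=1$, and define

$$\phi_0(x)=\xi(x)+\frac4r\|x-\xi(x)x_0\|,\qquad x\in W.$$

This function is convex and $\Lambda$-Lipschitz.

Fix an integer $n\ge1$ and a finite-dimensional subspace $H\subset Z$ containing $x_0$. Convolve $\phi_0$ along $H$ with a smooth even probability density of small support. The result $\phi$ is $\Lambda$-Lipschitz and satisfies

$$\phi_0\le\phi\le\phi_0+\tfrac12(1-R),\qquad\phi(x+tx_0)=\phi(x)+t.$$

It is smooth along $H$, with second derivative along $H$ bounded on all of $W$ by some constant $M$. Put

$$G=\{x\in B_W:\xi(x)\ge0,\ Tx\ne x\},\qquad m=\inf_G\phi.$$

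Since $tx_0\in G$ for $R<t\le1$, we have $m<1$. If $\xi(x)\ge0$ and $\phi(x)<1$, then $\|x\|<1$ and $\|x-\xi(x)x_0\|<r/4$. If in addition $x\in G$, then $\|x\|>r$, and so $\xi(x)>3r/4$.

Choose $s>0$ with $m+s<1$, $Msn^2\le1$ and $s(n+1)\le3r/4$. Choose $x_1\in G$ with $\phi(x_1)<m+s$, and put

$$e=\frac{x_1-Tx_1}{\|x_1-Tx_1\|},\qquad u=x_1+se.$$

Let $g\in H^*$ be $c$ times the derivative of $\phi$ along $H$ at $u$. Then $\|g\|\le1$ and $g(x_0)=c$.

If $y\in H$, $g(y)=1$ and $\|y\|\le n$, then the point $z=u-sy$ satisfies $\xi(z)\ge0$ and

$$\phi(z)<m+(\Lambda+1)s-(\Lambda+2)s+Ms^2n^2\le m.$$

Hence $z\in B_W$ and $Tz=z$. With $\sigma=s/\|x_1-Tx_1\|$, it follows that

$$\|u-z\|\ge(1+\sigma)\|x_1-z\|-\sigma\|Tx_1-z\|\ge\|x_1-z\|,$$

that is, $\|y-e\|\le\|y\|$. Using homogeneity when $|g(y)|\ge\|y\|/n$, and the triangle inequality otherwise, we get

$$\|y-g(y)e\|\le(1+1/n)\|y\|,\quad\forall y\in H.$$

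Let $H$ and $n$ increase along an ultrafilter. Then $g$ converges pointwise to some $f\in B_{Z^*}$ with $f(x_0)=c$, the vector $e$ converges weak$^*$ to some $v\in W$, and

$$\lim\|y-f(y)e\|\le\|y\|,\quad\forall y\in Z.\tag{3.1}$$

We claim that $f(v)\ne0$. Otherwise, we construct $z_k\in Z$ with $\|z_k\|\ge1/2$ and $|f(z_k)|\le2^{-k}$, as follows. Given $z_1,\dots,z_{k-1}$, each point $y=x_0-\frac c2\sum_{i\in F}z_i$ with $F\subset\{1,\dots,k-1\}$ has $f(y)\ge c/2$. By (3.1) and convexity, some $e$ satisfies $|f(e)|\le2^{-k}$ and

$$\|y-\tfrac c2e\|<\|y\|+2^{-k}$$

for all these points $y$. Local reflexivity replaces $e$ by a vector $z_k\in Z$ satisfying the same inequalities. All the points $y$ then have norm at most $2$, and Proposition 2.1 gives a contradiction.

By (3.1), $\|y-f(y)v\|\le\|y\|$ on $Z$. By Goldstine's theorem, $S=I-f\otimes v$ has norm at most one on $W$. Thus $0<f(v)\le2$, and the powers of $(I+S)/2$ converge to $I-f\otimes v/f(v)$. Therefore $(f\circ Q/\|f\|,\ \|f\|v/f(v))$ is the required pair.

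**Step 2.** We show that no finite sum of seminorms $p_{\mathcal G}$ of active stars is essential on $X$. The stars may belong to different projections.

Suppose that $p=p_{\mathcal G_1}+\dots+p_{\mathcal G_m}$ is bounded below on a cofinite subspace $X_1$. By Lemma 2.7 and Krein's theorem, the closed absolutely convex hull of the functionals occurring in these stars is weakly compact. By the bipolar theorem, its restrictions to $X_1$ cover a ball of $X_1^*$. Hence $X$ is reflexive, and the operators $S_0$ of all these stars are elementary.

By Lemma 2.3, we may assume that no $p_{\mathcal G_i}$ is singular. There are $C>0$ and finitely many $\xi_j\in X^*$ such that

$$\|x\|\le Cp(x)+\max_j|\xi_j(x)|,\quad\forall x\in X.$$

Put $\varepsilon=1/(8Cm)$. Then the set $D=\{y\in B_X:p(y)\le m\varepsilon\}$ is covered by finitely many balls of radius $1/2$.

Starting from any $y\in B_X$, perform a round whenever some pair in one of the stars has $|f_a|>\varepsilon$ at the current point. By (2.1) and Lemma 2.5(ii), the number $n_i$ of rounds in $\mathcal G_i$ satisfies

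$$\tfrac14\theta_i^2\varepsilon\,N_i(\mathbf 1_{n_i})\le4,$$

where $\theta_i$ and $N_i$ belong to $\mathcal G_i$. By Lemma 2.7, the process stops in $D$ after at most $n$ rounds, with $n$ independent of $y$.

Let $M$ be the finite-dimensional space spanned by the centres of the balls and, for each of the stars, by $v_h$, $v_0$ and the range of $I-Q$. By (2.2), every $g\in M^\perp$ satisfies

$$|g(y)|\le2n\sum_iq_{\mathcal G_i}(g)+\tfrac12\|g\|,\quad\forall y\in B_X.$$

Thus $\sum_iq_{\mathcal G_i}$ is essential on $X^*$. Delete its singular terms and apply Lemma 2.8 to the others. We obtain an essential Hilbertian seminorm on $X^*$. So $X^*$, and hence $X$, is Hilbertian, a contradiction.

**Step 3.** We construct a subspace of $X$ on which the active stars play no role.

By Step 1 and separability, each elementary projection $Q$ has a countable set $\mathcal P_Q$ of $Q$-pairs with $\|f_a\|=1$ and

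$$\sup_{a\in\mathcal P_Q}|f_a(x)|\ge c\|x\|,\quad\forall x\in Z_Q.\tag{3.2}$$

Let $\mathcal C$ be the smallest set of projections that contains $I$ and contains $S_a$ whenever $Q\in\mathcal C$ and $a\in\mathcal P_Q$. This set is countable. So is the family of stars $\mathcal G(h,4^{-k})$ with $h\in\mathcal P_Q$, $Q\in\mathcal C$ and $k\ge1$. By Step 2, Lemma 2.3 applies to the seminorms $p_{\mathcal G}$ of the active stars in this family. Let $Y\subset X$ be the resulting subspace.

A *type* is a bounded family $(y_i)$ in $Y$, with an ultrafilter on its index set, such that each cofinite subspace of $X$ contains $y_i$ for almost all $i$. Its *size* is $\lim\|y_i\|$.

For $Q\in\mathcal C$ and $b>0$, we call $(g,w)\in X^{***}\times X^{**}$ a *$(Q,b)$-detector* of the type if there are $a(i)\in\mathcal P_Q$ such that

$$v_{a(i)}\to w\text{ in norm},\qquad f_{a(i)}\to g\text{ pointwise on }X^{**},\qquad\lim|f_{a(i)}(y_i)|\ge b.$$

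We shall use the following criterion.

$(*)$ *Let $x\in Z_Q$ and $\beta>0$. If for almost all $i$ there is $a(i)\in\mathcal P_Q$ with $|f_{a(i)}(x)|\ge\beta$ and $|f_{a(i)}(y_i)|\ge b$, then the type has a $(Q,b)$-detector.*

Indeed, by Lemma 2.4, almost all $a(i)$ belong to one star $\mathcal G$ of our family. This star is not active, since otherwise $p_{\mathcal G}(y_i)\to0$ by the choice of $Y$.

Each fixed $f\in X^*$ vanishes at almost all $y_i$, so $\|f_{a(i)}-f\|\ge b/\sup_i\|y_i\|$ for almost all $i$. If $v_{a(i)}$ did not converge in norm, there would be $\delta>0$ such that, for each fixed $v$, $\|v_{a(i)}-v\|\ge\delta$ for almost all $i$. We could then select inductively a sequence showing that $\mathcal G$ is active. Hence $v_{a(i)}$ converges in norm, which proves $(*)$.

**Step 4.** A *chain* is a sequence $(Q_j,g_j,w_j)_{j\ge1}$ such that $Q_1=I$, each $(g_j,w_j)$ is a $(Q_j,b')$-detector of some type for some $b'>0$, and

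$$Q_{j+1}=S_{a_j},\qquad a_j\in\mathcal P_{Q_j},\qquad\|v_{a_j}-w_j\|\le2^{-j-2}.$$

A suitable $a_j$ exists for every detector. We show that no chain has the following property.

$(**)$ *There are $b,C>0$ and an infinite set $L$ of indices such that, for every $n$, some type of size at most $C$ has $(g_j,w_j)$ as a $(Q_j,b)$-detector for all $j\in L$ with $j\le n$.*

The operators $R_j=Q_j-g_j\otimes w_j$ have norm at most one, being pointwise limits of operators $S_a$. Put $u_j=R_1\cdots R_{j-1}w_j$. The ranges of the $Q_j$ decrease, so

$$u_j=w_j-\sum_{k<j}s_kw_k\quad\text{with }|s_k|\le2.$$

Since $Q_jv_{a_k}=0$ for $k<j$ and $\|w_j\|\ge1$, we get

$$\|u_j\|\ge\|Q_ju_j\|\ge1-2\sum_{k\ge1}2^{-k-2}=\tfrac12.$$

Assume $(**)$, fix $n$, and let $(y_i)$ be the corresponding type. Each $R_j$ fixes almost all $y_i$. For $j\in L$ with $j\le n$, take pairs $a(i)$ as in the definition of a detector, and put $b_j=\lim f_{a(i)}(y_i)$. Applying $(1-t)R_j+tS_{a(i)}$ to $y_i+u$ gives

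$$\lim\|y_i+R_ju-tb_jw_j\|\le\lim\|y_i+u\|,\quad\forall u\in X^{**},\ t\in[0,1].$$

For $j\notin L$, the same inequality holds with the term $tb_jw_j$ omitted. Use these inequalities for $j=n,\dots,1$, starting from $u=0$. We obtain

$$\Big\|\sum_{j\in L,\ j\le n}t_jb_ju_j\Big\|\le2C,\quad\forall t_j\in[0,1].$$

Since $|b_j|\ge b$, separating the two signs of $b_j$ shows that every sum of the $u_j$ over a finite subset of $L$ has norm at most $4C/b$. This contradicts Proposition 2.1.

**Step 5.** Let $(y^1_{i_1}),\dots,(y^n_{i_n})$ be types contained in $B_Y$. Their *sum* is the type $(y^1_{i_1}+\dots+y^n_{i_n})$, with the ultrafilter corresponding to $\lim_{i_1}\cdots\lim_{i_n}$. We show that its size is at most $2/c$, and that every $(Q,b)$-detector of a summand is a $(Q,b)$-detector of the sum.

There is $Q\in\mathcal C$ for which no summand has a $(Q,1/n)$-detector. Otherwise we could build a chain of such detectors. Infinitely many of them would belong to the same summand, contrary to Step 4.

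Fix this $Q$. For $k<l$, apply $(*)$ to the $l$-th type, with $x=y^k_{i_k}$ and $\beta=b=1/n$. It follows that, for almost all $(i_1,\dots,i_n)$, all the summands lie in $Z_Q$ and each $f_a$, $a\in\mathcal P_Q$, has modulus at least $1/n$ on at most one of them. By (3.2), the norm of their sum is at most $2/c$.

Next, let $(g,w)$ be any detector of the $k$-th type, given by pairs $a(i_k)$. If $l>k$ and $i_k$ is fixed, then $f_{a(i_k)}(y^l_{i_l})=0$ for almost all $i_l$. If $l<k$, its limit in $i_k$ is $g(y^l_{i_l})$, which also vanishes for almost all $i_l$. So the same pairs make $(g,w)$ a detector of the sum, with the same constant.

**Step 6.** Put $b=c/6$. We show that, for every $Q\in\mathcal C$, some type contained in $B_Y$ has a $(Q,b)$-detector.

Suppose not. Then, for every $x\in Z_Q$ and $\beta>0$, there is a cofinite subspace $V(x,\beta)$ of $X$ such that

$$a\in\mathcal P_Q,\ |f_a(x)|\ge\beta\quad\Longrightarrow\quad|f_a(y)|\le b\|y\|,\quad\forall y\in Y\cap V(x,\beta).$$

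Indeed, unit vectors violating this, one for each cofinite subspace, would form a type to which $(*)$ applies.

Choose a normalized basic sequence $(x_n)$ in $Y\cap Z_Q$, with constant at most $2$, such that $x_k\in V(x_n,2^{-n})$ for $k>n$. Let $x$ be a sum of finitely many distinct $x_n$, and let $a\in\mathcal P_Q$. Split the sum at the first $n$ with $|f_a(x_n)|\ge2^{-n}$, if there is one. The part after $n$ lies in $Y\cap V(x_n,2^{-n})$ and has norm at most $3\|x\|$. In either case,

$$|f_a(x)|\le2+3b\|x\|.$$

By (3.2), $\|x\|\le4/c$. This contradicts Proposition 2.1.

We can therefore build a chain in which each $(g_j,w_j)$ is a $(Q_j,b)$-detector of a type contained in $B_Y$. By Step 5, the sum of the first $n$ of these types has size at most $2/c$ and has all of $(g_1,w_1),\dots,(g_n,w_n)$ as detectors with constant $b$. Thus the chain has property $(**)$, contrary to Step 4. The theorem is proved. $\square$

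We close with three applications.

**Corollary 3.2.** *Let $E$ be a real Banach space that is reflexive or has finite cotype. Then $E$ is isomorphic to a Hilbert space if and only if, for some equivalent norm, some bounded set with nonempty interior is a nonexpansive retract of $E$.*

*Proof.* In both cases $E^{**}$ does not contain $\ell_\infty$, since finite cotype passes to the bidual by local reflexivity. So Theorem 3.1 gives sufficiency. For necessity, use the metric projection onto the unit ball of a Hilbert norm. $\square$

**Corollary 3.3.** *Let $E$ be a smooth, non-Hilbertian real Banach space whose bidual does not contain $\ell_\infty$. Let $C\subset E$ be bounded, closed and convex, with nonempty interior. Then there is $u\in E$ such that (1.1) has no solution for $Bx=x-u$. For $B_1=B$ and $\rho=1$, the system (1.2) has no solution, whatever $B_2$ and $\eta$ are.*

*Proof.* Suppose that (1.1) has a solution $x_u$ for every $u$. Testing the inequalities for $u$ and $u'$ at $x_{u'}$ and $x_u$, respectively, and adding, we get

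$$\|x_u-x_{u'}\|^2\le\langle u-u',j(x_u-x_{u'})\rangle.$$

For $u\in C$, testing at $u$ gives $x_u=u$. Thus $u\mapsto x_u$ is a nonexpansive retraction onto $C$, contrary to Theorem 3.1. For the stated data, the first line of (1.2) is exactly (1.1). $\square$

**Corollary 3.4.** *Let $A$ be an $m$-accretive operator in a reflexive, non-Hilbertian real Banach space. If $\overline{D(A)}$ has an interior point, then $D(A)$ is unbounded.*

*Proof.* The resolvents $(I+\lambda A)^{-1}$ are nonexpansive, take values in $D(A)$, and converge pointwise to the identity on $\overline{D(A)}$ as $\lambda\to0^+$. If $D(A)$ were bounded, a pointwise weak cluster point of them would contradict Theorem 3.1. $\square$

**Remark 3.5.** Both alternatives in Theorem 3.1 occur, as the examples in the Introduction show. Neither condition on the retract can be dropped. For $1<p<\infty$, the order interval $\{x:|x|\le1\}$ is a bounded nonexpansive retract of $L_p[0,1]$, and a coordinate half-space is a nonexpansive retract of $\ell_p$ with nonempty interior.

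It is also necessary that $r$ and $R$ stay fixed as $k\to1$. In every Banach space, the mapping

$$x\mapsto\min\{1,(1+\varepsilon-\varepsilon\|x\|)_+\}\,x$$

is $(1+\varepsilon)$-Lipschitz, has bounded range and fixes the unit ball.

**Remark 3.6.** The proof gives no bound on the Banach–Mazur distance from $E$ to a Hilbert space. It also leaves open whether the second alternative can be strengthened to the statement that $E$ itself contains $c_0$.
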